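# A Short Proof that Cost-Sharing is Admissible in Bayesian Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

A most probable inference in a Bayesian knowledge base (BKB) can be found by best-first search with the cost-sharing heuristic. Since a BKB may have cycles, the heuristic is specified by a system of equations, and Shimony, Domshlak and Santos showed that every solution is admissible. Their argument is an outline that relies on the proof of Charniak and Husain for acyclic graphs. We give a complete proof from one local inequality: the edges that an expansion step removes cost no more than the edges it adds. Cycles need no separate treatment, and the proof covers every feasible point of the linear program used to compute the heuristic.

## 1 INTRODUCTION

Bayesian knowledge bases [6] represent uncertain causal rules by a graph. They extend Bayes networks and weighted AND/OR directed acyclic graphs (WAODAGs) [2] by permitting cycles. A most probable explanation of the evidence is an inference of least weight, and best-first search finds one if its heuristic is admissible, that is, never overestimates.

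Charniak and Husain [1] introduced the cost-sharing heuristic for WAODAGs, and it was later used for Bayes networks [8]. Shimony, Domshlak and Santos [7] carried it over to BKBs. Their main result (Theorem 1 of [7]) is that every solution of the cost-sharing equations is admissible. The outline given there views an inference as an AND-DAG, introduces its cuts, and appeals to the proof of [1], adding that cycles can only lower the costs. We know of no later proof.

Here we compare each search state with the next one. For non-negative costs, an expansion on the way to a solution cannot lower the cost of the state, and the last state costs exactly the weight of the inference found. Taking positive parts handles all other costs. This replaces the cuts, the appeal to the acyclic theorem, and the claim about the effect of cycles. No outside result is used.

Deriving admissibility from monotonicity is a standard device in heuristic search [3, 4]. The heuristic and the expansion operator are those of [1, 7], and the local inequality expresses the idea behind cost-sharing itself. Our contribution is to show that this inequality suffices for the cyclic theorem. (Our account of [1] rests on its abstract and on the review in [7], not on its full text.)

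Section 2 defines BKBs, and Section 3 recalls the acyclic heuristic and fixes notation. Section 4 proves admissibility, and also gives a brief proof of the second theorem of [7], on computing the heuristic. Section 5 checks that the result covers the implemented algorithm.

## 2 BAYESIAN KNOWLEDGE BASES

### 2.1 KNOWLEDGE GRAPHS

**Definition 1** *A* knowledge graph *is a finite directed bipartite graph on a set $I$ of* I-nodes *and a set $S$ of* S-nodes*, with a partition $\pi$ of $I$ and a weight $w(u)>0$ for each $u\in S$. Each S-node $u$ has exactly one child, its* head*, and $u$ is called a* support *of that child. A set of I-nodes is* consistent *if it has at most one member in each cell of $\pi$.*

An I-node stands for a value of a random variable, and an S-node $u$ for a rule with conditional probability $e^{-w(u)}$. In [7] the graph must also "respect" $\pi$. We will not need that restriction.

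### 2.2 INFERENCES

**Definition 2** *An* inference *is an acyclic subgraph $r$ whose I-nodes are consistent, which contains a support of each of its I-nodes, and which contains all edges incident to each of its S-nodes. Its weight $\omega(r)$ is the sum of the weights of its S-nodes.*

Fix a set $Z\subseteq I$, the *evidence*. The problem is to find an inference of least weight that contains $Z$.

**Definition 3** *An* explanation *is an inference containing $Z$ in which every I-node has just one support, and every node has a path to $Z$.*

Any inference containing $Z$ contains an explanation: keep one support per I-node, then drop the nodes with no path to $Z$. Since weights are positive, the optimal inferences are explanations.

## 3 COST-SHARING IN WAODAGS

In a WAODAG, costs are propagated from the weighted root nodes toward the evidence [1]. An AND node adds the costs of its incoming edges, and an OR node takes their minimum. Each node then divides its cost among its outgoing edges, so that a proof using it several times is charged for it at most once. A search state is a set of edges, and nodes are expanded in a fixed topological order. In a BKB, S-nodes play the part of AND nodes and I-nodes that of OR nodes, but a topological order need not exist.

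As in [7], we add a dummy edge $(*,u)$ into every S-node $u$, and a dummy *evidence edge* $(z,*)$ out of every $z\in Z$. The symbol $*$ is not a node. An explanation is taken to include the dummy edges at its nodes. We write $E_v$ for the edges into $v$ and $E^v$ for the edges out of $v$, dummy edges included.

## 4 COST-SHARING IN BKBS

For a set of edges $C$, put $c(C)=\sum_{e\in C}c(e)$. A *cost-sharing solution* is an assignment $c$, with values in $\mathbb{R}\cup\{+\infty\}$, that satisfies

$$c((*,u))=w(u),\qquad c(u)=c(E_u)\qquad (u\in S), \tag{1}$$

$$c(v)=\min\{c(u): u \text{ is a support of } v\}\qquad (v\in I), \tag{2}$$

$$c(e)=c(v)/k(e)\qquad (v\in I,\ e\in E^v). \tag{3}$$

These are equations 2–4 of [7], with the cost of the single edge out of an S-node $u$ identified with $c(u)$. The divisors $k(e)$ may be any positive numbers that meet the requirement of [7, footnote 1]:

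$$\text{an explanation containing } e\in E^v \text{ has at most } k(e) \text{ edges in } E^v. \tag{4}$$

The choice made in [7] is the largest size of a consistent set of heads of children of $v$. It satisfies (4), because the S-nodes of an explanation have distinct heads that form a consistent set. If there are several evidence nodes, one is added to the count at each of them for its evidence edge. A single evidence node has no other outgoing edge in any explanation, so its evidence edge may simply take $k=1$.

The search space is also that of [7]. A *state* consists of a set $C$ of edges and a set of *expanded* I-nodes, and its heuristic cost is $c(C)$. Initially $C$ holds the evidence edges and no node is expanded. An I-node $v$ is *open* if $C$ meets $E^v$. To *expand* an open node $v$, choose a support $u$ of $v$, mark $v$ as expanded, and replace $C$ by

$$(C\setminus E^v)\cup E_u .$$

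The step is allowed only if, in the new state,

- (a) no parent of $u$ is expanded, and
- (b) the open and expanded nodes together are consistent.

A state with no open node is *final*. A *run* is a sequence of allowed steps from the initial state to a final state. It *builds* the subgraph formed by the chosen supports, with their incident edges, heads and parents.

**Theorem 1** *Every cost-sharing solution $c$ is admissible. That is, the subgraphs built by runs are exactly the explanations, and if a run builds $r$, then each of its states satisfies $c(C)\le\omega(r)$, with equality at the final state.*

Proof: Consider a run that builds $r$. By (a), an expanded node is never reopened. An open node stays open until it is expanded, so the evidence nodes and the parents of chosen supports are each expanded exactly once. These are the I-nodes of $r$. Each has one support in $r$, and they are consistent by (b). By (a), the parents of a chosen support are expanded strictly after its head, so $r$ is acyclic. Every node of $r$ outside $Z$ has a child in $r$, and hence a path to $Z$. Thus $r$ is an explanation.

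For the bound, let $c^+=\max(c,0)$ on nodes and single edges, and extend $c^+$ to edge sets by summation. A step that expands $v$ with support $u$ removes the set $D=C\cap E^v$. It adds the edges $E_u$, all of them new since $v$ is expanded only once. The edges of $D$ lie in $r$, so (4) gives $k(e)\ge|D|$ for each of them. Therefore

$$c^+(D)\;=\;\sum_{e\in D}\frac{c^+(v)}{k(e)}\;\le\;c^+(v)\;\le\;c^+(E_u), \tag{5}$$

where the last inequality holds because $c(v)\le c(E_u)$ by (1) and (2). So $c^+(C)$ never decreases along the run. The final state consists of the edges $(*,u)$ of the chosen supports, and there both $c$ and $c^+$ sum to $\omega(r)$. Hence $c(C)\le c^+(C)\le\omega(r)$ throughout.

Finally, let $r$ be any explanation. As $r$ is acyclic, we can list its I-nodes so that the head of each of its supports precedes the parents of that support. Expand them in this order, each with its support in $r$. A node is open when its turn comes, since it is evidence or a parent of a support already chosen. The order gives (a), and the consistency of $r$ gives (b). No node is open at the end, so this is a run that builds $r$. $\square$

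As an example, take the cyclic graph in Figure 3 of [7], where $c(i1)=c(i2)=2$ and $c(i3)=3$. Expanding $i3$, $i1$, $i2$ with supports $s5$, $s2$, $s4$ gives states of cost $3,3,4,7$. The last of these is the weight of the explanation built.

Admissibility compares a state with the solutions that can be reached from it, and both [1] and [7] tie it to an expansion operator. This is necessary, because an arbitrary cut of an explanation may cost more than the explanation. Take I-nodes $a,x,y,z$ in separate cells, with evidence $z$. Give each a single support of weight 4, where $u_a,u_x,u_y,u_z$ have parent sets $\emptyset$, $\{a\}$, $\{a,x\}$, $\{x,y\}$. With out-degrees as divisors, $c(a)=4$, $c(x)=6$ and $c(y)=9$. The only explanation weighs 16, while its minimal cut

$$\{(a,u_x),\ (*,u_x),\ (y,u_z),\ (*,u_z)\}$$

costs $2+4+9+4=19$. This edge set arises by expanding $x$ before $y$, and rule (a) makes it a dead end.

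We turn to computing a solution. By (1) and (3), all costs are determined by the vector $x$ of I-node costs. Define

$$T(x)_v=\min_{u\text{ a support of }v}\Big(w(u)+\sum_{p\text{ a parent of }u}\frac{x_p}{k((p,u))}\Big).$$

The cost-sharing equations say that $x=T(x)$. The linear program of [7] maximizes $\sum_v x_v$ over $x\in\mathbb{R}^I$ subject to $x\le T(x)$, which is one linear inequality per support.

**Theorem 2** *An optimal solution $x$ of the linear program is a cost-sharing solution.*

Proof: Every I-node has a support, since otherwise its variable could be increased freely. So $T(x)$ is finite. The map $T$ is monotone, so $x\le T(x)$ implies $T(x)\le T(T(x))$. Thus $T(x)$ is feasible and is at least $x$ in every coordinate. Optimality forces $T(x)=x$. $\square$

This is the usual step in Tarski's fixed-point argument [9]. The proof in [7] makes the same improvement in a single coordinate.

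## 5 IMPLEMENTATION DETAILS

**Best-first search.** The search tree is finite, since no branch expands an I-node twice. Until an explanation $r$ has been output, the agenda holds a state from a run that builds $r$. By Theorem 1 that state costs at most $\omega(r)$, so no final state of greater weight can be popped. The first output is therefore optimal, and the explanations make their first appearances in order of weight.

**Strongly connected components.** The algorithm of [7] orders the components with children before parents, and expands only within the first component that has an open node. This only removes runs, so the bound is unaffected. Every explanation $r$ is still built. In the last paragraph of the proof of Theorem 1, list the I-nodes by component, and use the order given by $r$ within each component. The next node on the list then always lies in the first component with an open node.

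**Separate steps for S-nodes.** We expanded an I-node and its support in one step, as the implementation in [7] does. If the two steps are kept apart, the edge $(u,v)$, of cost $c(u)$, first replaces $D$ and is later replaced by $E_u$. Inequality (5) splits into $c^+(D)\le c^+(u)\le c^+(E_u)$, and the bound follows as before.

**Inexact solutions.** The proof of Theorem 1 uses (2) only through the inequalities $c(v)\le c(u)$. Hence every feasible point of the linear program is admissible, and a solver that maintains feasibility may be stopped at any time. Potential heuristics in planning [5] are likewise certified by feasibility in a linear program.

## 6 CONCLUSION

The admissibility of cost-sharing in BKBs comes down to inequality (5): the shares of a node that an explanation uses add up to at most the cost of the node, and any support of the node costs at least that much. The inequality concerns a single expansion step. It therefore holds whether or not the graph has cycles, and whichever solution of the equations is used.
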